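# A Short Proof of Soundness and Completeness for Reduced Dependency Spaces of Data-Quantifier Free Disjunctive PBESs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameterised Boolean equation system (PBES) specifies predicates on data by nested least and greatest fixed points. For data-quantifier free and disjunctive PBESs, Nagae, Sakai and Seki gave a partitioning procedure that builds a reduced dependency space, in which certificates of membership can be sought. Their main theorem says that the procedure yields the maximal congruence among those keeping different predicate variables apart. Hence, given exact emptiness tests, it halts precisely when a finite reduced dependency space exists.

This paper derives the theorem from one formula. We let the clauses of the PBES act as letters, and observe that a partitioning step for a clause $c$ replaces a set $W$ of test words by $W\cup cW$. The limit therefore tests all words, as in the classical equivalence of Moore and Nerode, and both soundness and completeness can be read off. The formula holds whether or not the procedure halts.

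## 1 Introduction

A *parameterised Boolean equation system* (PBES) [6] is a list of fixed-point equations whose unknowns are predicates on data. Model checking and equivalence checking can be translated into its *membership problem*, which asks whether a given predicate holds for a given datum.

As an example, take the following PBES $\mathcal E_1$ over the natural numbers:

$$
\begin{array}{rcl}
\nu X_1(d:N)&=&\mathrm{true}\wedge X_2(d+1)\\
\mu X_2(d:N)&=&(\mathrm{true}\wedge X_2(d+2))\ \vee\ (d\bmod 4=0\wedge X_1(d+1)).
\end{array}
$$

In its solution, $X_1$ holds for the odd numbers and $X_2$ for the even ones. A *proof graph* [4] certifying $X_2(0)$ is

$$
X_2(0)\to X_1(1)\to X_2(2)\to X_2(4)\to X_1(5)\to\cdots .
$$

Every clause increases the datum, so no finite proof graph certifies $X_2(0)$.

Nagae, Sakai and Seki [11] obtain finite certificates in such cases by identifying vertices along a congruence. They call the quotient a *reduced dependency space*, and construct one by repeatedly dividing the data domain. Their main theorem concerns *data-quantifier free and disjunctive* PBESs, such as $\mathcal E_1$, and has two parts.

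- *Soundness.* The partitions produced by the procedure form a congruence.
- *Completeness.* This congruence contains every congruence that keeps different predicate variables apart. Consequently, with exact emptiness tests, the procedure halts whenever a finite reduced dependency space exists.

The proof in [11] treats the parts separately. Two lemmas analyse the fixed points of the procedure, and two more maintain an invariant for an arbitrary congruence.

In this paper, we calculate the result of the procedure instead. Two vertices with the same predicate variable stay together exactly when the same sequences of clauses can be executed from them. The calculation needs one lemma, which restates the definition of a division step, and both parts follow at once. Comparing states by test words is an idea of Moore [9] and Nerode [13]. Our contribution is to show that it describes this procedure exactly and replaces both halves of the earlier proof.

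The proof of the main theorem is in Section 5 and uses only definitions from the preceding sections. Sections 3 and 4 also give direct proofs that reduced dependency spaces contain the desired certificates, repairing one step of [11].

## 2 PBESs and Proof Graphs

We use the setting of [11]. Let $\mathbb D$ be a non-empty, possibly infinite, domain for a data sort $D$.

**Definition 1.** A closed PBES is *data-quantifier free and disjunctive* if its equations have the form

$$
\sigma_iX_i(d:D)=\bigvee_{1\le k\le m_i}\bigl(\varphi_{ik}(d)\wedge X_{a_{ik}}(f_{ik}(d))\bigr)\qquad(1\le i\le n),
$$

where $\sigma_i\in\{\mu,\nu\}$, each $f_{ik}(d)$ is a data expression, and each guard $\varphi_{ik}(d)$ contains no predicate variable.

We fix such a PBES $\mathcal E$ throughout. We regard $\varphi_{ik}$ as a subset of $\mathbb D$ and $f_{ik}$ as a function on $\mathbb D$.

Let $A=\{X_i(v)\mid 1\le i\le n,\ v\in\mathbb D\}$, and let $\Sigma$ be the finite set of pairs $(i,k)$, called *clauses*. We add an element $\bot$ that records a failed attempt to execute a clause. For $x\in A\cup\{\bot\}$ and $c=(i,k)$, put

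$$
xc=\begin{cases}X_{a_{ik}}(f_{ik}(v))&\text{if }x=X_i(v)\text{ and }v\in\varphi_{ik},\\ \bot&\text{otherwise.}\end{cases}
$$

We say that $c$ is *enabled* at $x$ if $xc\neq\bot$. Words in $\Sigma^*$ act by $x\varepsilon=x$ and $x(cw)=(xc)w$. The *label* of an element is given by $\lambda(X_i(v))=i$ and $\lambda(\bot)=0$.

The *rank* of $X_i$, and of any vertex carrying $X_i$, is the number of alternations in $\nu\sigma_1\cdots\sigma_i$. An infinite sequence of vertices is *even* if the least rank occurring infinitely often in it is even. For our class, proof graphs take the following form.

**Definition 2.** A *proof graph* is a directed graph on a subset of $A$ such that

1. every vertex $x$ has an edge $x\to xc$ for some clause $c$ enabled at $x$, and
2. every infinite path is even.

It *proves* each of its vertices.

Cranen, Luttik and Willemse [4] showed that $X_i(v)$ is true in the solution of $\mathcal E$ if and only if some proof graph proves it. This explains the interest of the graphs below, but none of our proofs uses it.

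## 3 Reduced Proof Graphs

For $C\subseteq\mathbb D$, a vertex $X_i(C)$ represents the set $\{X_i(v)\mid v\in C\}$.

**Definition 3 ([11]).** A directed graph on vertices of the form $X_i(C)$ is a *reduced proof graph* if

1. every vertex has exactly one outgoing edge,
2. for every edge $X_i(C)\to X_j(C')$ there is $k$ with $a_{ik}=j$, $C\subseteq\varphi_{ik}$ and $f_{ik}(C)\subseteq C'$, and
3. every infinite path is even.

It *proves* $X_i(v)$ if it has a vertex $X_i(C)$ with $v\in C$.

A path may leave the same vertex along different edges. The following standard fact removes such choices.

**Lemma 4.** *Let $G$ be a directed graph whose vertices have ranks in a finite set of natural numbers. If an even path starts at $u$, then $G$ has a subgraph containing $u$ in which every vertex has exactly one outgoing edge and every infinite path is even.*

**Proof.** Let $u=u_0\to u_1\to\cdots$ be the path, and let $p$ be the least rank occurring infinitely often on it. Choose $s$ such that all vertices of $T=\{u_m\mid m\ge s\}$ have rank at least $p$. We keep the vertices of the path, and one edge from each.

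- For $x\in T$, take a shortest non-empty path inside $T$ from $x$ to a vertex of rank $p$. Keep its first edge, and write $\delta(x)$ for its length.
- For $x\notin T$, keep the edge $u_m\to u_{m+1}$, where $m<s$ is the last index with $u_m=x$.

Along kept edges outside $T$, this last index increases. Hence every infinite path of the subgraph enters $T$, and it then stays there. Inside $T$, each kept edge ends at rank $p$ or decreases $\delta$. So $p$ is the least rank occurring infinitely often on the path. ∎

A *run* from $x$ is an infinite sequence $x,\ xc_1,\ xc_1c_2,\ldots$ that avoids $\bot$.

**Lemma 5.** *For $x\in A$, the following are equivalent: (a) a proof graph proves $x$; (b) a reduced proof graph proves $x$; (c) there is an even run from $x$.*

**Proof.** Given (a), following the edges of Definition 2(1) from $x$ gives an even run. Given (b), follow the infinite path from a vertex containing $x$. The clauses supplied by Definition 3(2) give a run from $x$ with the same ranks as this path, so the run is even.

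Given (c), apply Lemma 4 to the graph formed by the run. The result is a proof graph. Replacing each $X_i(v)$ by $X_i(\{v\})$ makes it a reduced proof graph. ∎

## 4 Dependency Spaces

We extend every equivalence relation on $A$ to $A\cup\{\bot\}$ by putting $\bot$ in a class of its own. This extra class is never counted and is never a vertex.

In [11], an equivalence relation is a congruence if related elements enable the same clauses and have related successors under each enabled clause. With our convention, these two conditions become one.

**Definition 6.** An equivalence relation $\equiv$ on $A$ is a *congruence* if

$$
x\equiv y\ \Longrightarrow\ xc\equiv yc\qquad\text{for all }c\in\Sigma .
$$

Its *reduced dependency space* has the classes $[x]$, $x\in A$, as vertices, and an edge $[x]\to[xc]$ whenever $c$ is enabled at $x$. The congruence and its space are *sorted* if $x\equiv y$ implies $\lambda(x)=\lambda(y)$.

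Sortedness says that every class has the form $X_i(C)$. It is implicit in [11], where classes are used as vertices of reduced proof graphs. Proposition 12 below covers congruences that are not sorted.

**Lemma 7.** *Let $S$ be a sorted reduced dependency space. If a proof graph proves $x$, then some subgraph of $S$ is a reduced proof graph proving $x$.*

**Proof.** By Lemma 5 there is an even run from $x$. Its classes form an even path in $S$, so Lemma 4 gives a subgraph containing $[x]$ and satisfying conditions 1 and 3 of Definition 3. Every edge $[y]\to[yc]$ of $S$ satisfies condition 2, because $z\equiv y$ implies $zc\equiv yc\ne\bot$. ∎

The proof of this statement in [11] takes the entire image of the run in $S$. Section 6 shows that this image can violate conditions 1 and 3, which is why we use Lemma 4.

## 5 Graph Construction

We first recall the procedure of [11], and then calculate its result.

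The procedure works on tuples $\Psi=\langle\Psi_1,\ldots,\Psi_n\rangle$ of partitions of $\mathbb D$ into non-empty blocks. We write $X_i(v)\sim_\Psi X_j(v')$ if $i=j$ and $v,v'$ share a block of $\Psi_i$. A tuple $\Psi'$ *refines* $\Psi$ if ${\sim_{\Psi'}}\subseteq{\sim_\Psi}$.

For a family $\Phi$ of blocks and a family $\Theta$ of subsets of $\mathbb D$, the family $\Phi\otimes\Theta$ is obtained by cutting each block of $\Phi$. Two of its values stay together exactly when they belong to the same members of $\Theta$.

**Definition 8 ([11]).** The *initial tuple* $\Omega$ has components $\Omega_i=\{\mathbb D\}\otimes\{\varphi_{i1},\ldots,\varphi_{im_i}\}$. For a tuple $\Psi$ refining $\Omega$ and a clause $c=(i,k)$, the tuple $H_c(\Psi)$ is obtained by replacing $\Psi_i$ with

$$
\{\psi\in\Psi_i\mid\psi\cap\varphi_{ik}=\emptyset\}\ \cup\
\Bigl(\{\psi\in\Psi_i\mid\psi\subseteq\varphi_{ik}\}\otimes\{f_{ik}^{-1}(\psi')\mid\psi'\in\Psi_{a_{ik}}\}\Bigr).
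$$

A *round* $H$ applies all the $H_c$ one after another, in lexicographic order. The *procedure* computes $\Omega,H(\Omega),H^2(\Omega),\ldots$ and halts when a round changes nothing.

Since $\Psi$ refines $\Omega$, every block of $\Psi_i$ is of one of the two displayed kinds. Thus $H_c(\Psi)$ is a tuple of partitions refining $\Psi$. We write $H^\infty(\Omega)$ for the tuple whose relation is

$$
{\sim_\infty}=\bigcap_{t\ge0}{\sim_{H^t(\Omega)}} .
$$

If the procedure halts, this is its output.

**Lemma 9.** *If $\Psi$ refines $\Omega$, then*

$$
x\sim_{H_c(\Psi)}y\iff x\sim_\Psi y\ \text{ and }\ xc\sim_\Psi yc .
$$

**Proof.** Both sides imply $x\sim_\Psi y$, so assume this. Then $c=(i,k)$ is enabled at both elements or at neither. If at neither, their block is not cut and $xc=yc=\bot$, so both sides hold. If at both, write $x=X_i(v)$ and $y=X_i(v')$. By definition they stay together exactly when $f_{ik}(v)$ and $f_{ik}(v')$ share a block of $\Psi_{a_{ik}}$, that is, when $xc\sim_\Psi yc$. ∎

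**Theorem 10 (Soundness and completeness).** *For every data-quantifier free and disjunctive PBES,*

$$
x\sim_\infty y\iff\lambda(xw)=\lambda(yw)\ \text{ for all }w\in\Sigma^*. \tag{$*$}
$$

*This relation is a sorted congruence and contains every sorted congruence. Thus $H^\infty(\Omega)$ gives the most general sorted reduced dependency space.*

**Proof.** For $W\subseteq\Sigma^*$, write $x\approx_Wy$ if $\lambda(xw)=\lambda(yw)$ for all $w\in W$. The initial tuple compares labels and enabled clauses, so ${\sim_\Omega}={\approx_{\{\varepsilon\}\cup\Sigma}}$. By Lemma 9, the step $H_c$ turns $\approx_W$ into $\approx_{W\cup cW}$. Each round uses every $c$, so after $t$ rounds $W$ contains all words of length at most $t+1$. Intersecting over $t$ gives $(*)$.

Taking $w=\varepsilon$ in $(*)$ shows that $\sim_\infty$ is sorted, and taking the words $cw$ shows that it is a congruence. If $\equiv$ is any sorted congruence, then $x\equiv y$ gives $xw\equiv yw$, and hence $\lambda(xw)=\lambda(yw)$, for all $w$. ∎

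In [11], the theorem is phrased for the least divided fixed point of $H$ refining $\Omega$. This is the same tuple. Indeed, steps only refine, so $H$ fixes a refinement $\Psi$ of $\Omega$ exactly when every $H_c$ does. By Lemma 9, this says that $\sim_\Psi$ is a congruence. By Theorem 10, the coarsest such $\Psi$ is $H^\infty(\Omega)$.

**Corollary 11.** *The procedure halts if and only if $\mathcal E$ has a finite sorted reduced dependency space. If there is one with $N$ vertices, then at most $N-n$ rounds change the tuple.*

**Proof.** Each $H^t(\Omega)$ has finitely many blocks, so by Theorem 10 an output gives a finite space. Conversely, a sorted congruence with $N$ classes is contained in $\sim_\infty$. Hence each $H^t(\Omega)$ has between $n$ and $N$ blocks in total, and every round that changes the tuple adds a block. ∎

Here, as in [11], blocks are sets and empty sets are discarded. An implementation that represents blocks by formulas therefore needs an exact satisfiability test for the corollary to apply.

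Finally, we consider congruences that are not sorted. If $n\ge2$ and all guards are false, then $A\times A$ is a congruence that no tuple of partitions represents. So maximality, both here and in [11], must be understood among sorted congruences. The next statement shows that elements with no enabled clause are the only source of such a difference.

**Proposition 12.** *Let $Z\subseteq A$ be the set of elements at which no clause is enabled. The largest of all congruences is ${\sim_\infty}\cup(Z\times Z)$, and it arises from $\sim_\infty$ by merging at most $n$ classes. Hence the procedure halts if and only if some reduced dependency space, sorted or not, is finite.*

**Proof.** By $(*)$, the set $Z$ is a union of at most $n$ classes of $\sim_\infty$. Merging them gives a congruence, because every clause sends $Z$ to $\bot$.

Now let $x\equiv y$ for some congruence. For non-empty $w$, the relation $xw\equiv yw$ implies that both elements are $\bot$, or both carry the target variable of the last clause of $w$. So $\lambda(xw)=\lambda(yw)$. If also $\lambda(x)=\lambda(y)$, then $x\sim_\infty y$. Otherwise no clause is enabled at both $x$ and $y$. Since they enable the same clauses, both lie in $Z$. The last assertion now follows from Corollary 11. ∎

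## 6 An Example: Counting Modulo Four

Formula $(*)$ lets us find the result for $\mathcal E_1$ without running the procedure. Name its clauses $p,q,r$ in the order written, and let $N_j=\{v\mid v\bmod4=j\}$.

From $X_2(v)$, every word $q^j$ can be executed. Any other executable word begins with some $q^jr$, which requires $(v+2j)\bmod 4=0$. After this prefix the residue of the datum is fixed, so the later guards reveal nothing more about $v$. Words therefore detect exactly whether $v\in N_0$ and whether $v\in N_2$. From $X_1(v)$, the only first step is $p$, which leads to $X_2(v+1)$. Hence

$$
H^\infty(\Omega)=\bigl\langle\{N_1,\ N_3,\ N_0\cup N_2\},\ \{N_0,\ N_2,\ N_1\cup N_3\}\bigr\rangle ,
$$

and the procedure halts by Corollary 11. The resulting space contains the cycle

$$
X_2(N_0)\to X_1(N_1)\to X_2(N_2)\to X_2(N_0).
$$

Together with the edge $X_1(N_3)\to X_2(N_0)$, this is a reduced proof graph. It proves $X_1(v)$ for all odd $v$ and $X_2(v)$ for all even $v$.

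To see the role of Lemma 4, consider the even run

$$
X_2(0)\to X_2(2)\to X_2(4)\to X_1(5)\to X_2(6)\to X_2(8)\to X_1(9)\to\cdots,
$$

which begins with $q$ and afterwards takes $r$ whenever possible. Its image in the space has two edges leaving $X_2(N_0)$. The image also contains the cycle $X_2(N_0)\to X_2(N_2)\to X_2(N_0)$, whose rank is odd. Thus it is not a reduced proof graph.

## 7 Related Work

Reduced proof graphs, reduced dependency spaces, the procedure, and its soundness and completeness theorem are due to Nagae, Sakai and Seki [11]. So are the equivalence of (a) and (b) in Lemma 5 and the statement of Lemma 7. Nagae and Sakai [10] extend the construction to existential PBESs and prove the extended procedure sound. Neele, Willemse and Groote [12] treat general PBESs through bisimulation quotients. Our argument uses the fact that a clause has at most one successor, and we make no claim about those larger classes.

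Symbolic partition refinement goes back at least to Bouajjani, Fernandez and Halbwachs [3]. Henzinger, Majumdar and Raskin [7, Theorem 1A] give a brief proof that a related semi-algorithm halts exactly when bisimilarity has finite index. Like [11], they combine an invariant for one direction with an analysis of the stable state for the other. Formula $(*)$ serves for both directions. It also identifies the limit of a non-halting computation, without a separate proof that this limit is a fixed point.

The closest method is the classical one for automata. Completing a partial automaton with a sink is standard, and $(*)$ is the state equivalence of Moore [9] and Nerode [13]; see [2] for a survey. Moore's algorithm tests all words up to a given length. The present procedure can run ahead of that sequence, since each step sees the cuts made earlier in its round. Allowing an arbitrary set $W$ absorbs this difference. Sets of test words extended by prefixing a letter are also familiar from Angluin's learning algorithm [1].

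Lemma 4 is the one-player case of positional determinacy for parity games [5, 14], and its shortest-path proof is a standard argument. The corresponding property of proof graphs for disjunctive PBESs, and the notion of dependency space, come from Koolen, Willemse and Zantema [8].

## 8 Conclusions

For data-quantifier free and disjunctive PBESs, each division step of the procedure of [11] enlarges a set of test words from $W$ to $W\cup cW$. This gives an explicit formula for the limit. Soundness, maximality among sorted congruences, and the halting criterion under exact emptiness tests all follow from that formula.

With data quantifiers, a clause may have many successors, and executable words need no longer determine the quotient. Finding an equally direct description for that setting is a natural next step.
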